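# Nyström Method vs Learned Fourier Features: Lower Bounds and a Threshold at Logarithmic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Li, Mahdavi, Jin and Zhou attributed the $O(1/m)$ additional error of the Nyström method to its data dependent basis functions, and proposed making Fourier features data dependent too. We study how far this proposal can go in the worst case, for the Gaussian kernel on $\mathbb R^d$, convex Lipschitz losses and fixed regularization. When $m$ frequencies and their coefficients are chosen with full knowledge of the distribution, the worst-case additional risk is of order $e^{\Theta(\min\{d,\ln m\})}/m$. It is $m^{-1/2-o(1)}$ when $d/\ln m\to\infty$. In every dimension, suitable frequencies drawn without seeing any data attain the same worst-case risk within a factor of 6. We also give an absolute-loss problem in dimension $2m$, with a large eigengap, on which the Nyström method is exact with high probability while every choice of $m$ frequencies has risk $\Omega(m^{-1/2})$.

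## 1 Introduction

Large kernel machines are usually trained in a small function space. The Nyström method [21] builds this space from kernel functions centered at $m$ sampled examples. Random Fourier features [17] build it from sines and cosines at $m$ random frequencies, at an additional error of $O(m^{-1/2})$ for Lipschitz losses [18].

Yang et al. [22] proved that the additional error of the Nyström method is $\widetilde O(1/m)$ when the kernel matrix has a large eigengap. They identified data dependence as the reason, and suggested improving Fourier features by rejecting frequencies that align poorly with the top eigenfunctions. Since their comparison is between upper bounds, it leaves two questions. Can some data dependent choice of frequencies achieve the rate $1/m$? Is data dependence needed to achieve it?

To our knowledge, later work answers neither. Leverage score sampling improves Fourier features under spectral assumptions [1, 2, 14]. The known lower bounds on learning concern a particular sampling scheme [1], or rest on rank and eigenvalue obstructions that the Nyström method shares [2, 6]. Quadrature and quasi-Monte Carlo features reach error $(\ln m)^{O(d)}/m$ or better, but on bounded domains and with constants that depend on the diameter [7, 11, 12]. Without a diameter bound, pointwise accuracy $\gamma$ with very small failure probability needs nearly $\gamma^{-2}$ features [15]. Depth separations for radial functions [4, 9] concern $L^2$ error, and lower bounds in $L^2$ do not imply the $L^1$ bounds needed for Lipschitz losses. The loss matters here: for the square loss, about $\sqrt N\ln N$ ordinary random features already suffice for $N$ examples [20].

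**Contributions** We answer both questions for the Gaussian kernel, in the worst case over distributions and convex Lipschitz losses. Our main results are lower bounds for arbitrary frequencies and unrestricted coefficients, so they cover rejection rules, leverage scores and trained frequencies at once. Together with a data independent construction, they show that Fourier features match the Nyström rate up to a constant exactly when $d$ is bounded, and up to a factor $m^{o(1)}$ exactly when $d=o(\ln m)$. When $d/\ln m\to\infty$, no choice of frequencies improves the exponent $1/2$. Data dependence changes the worst-case risk by at most a factor of 6.

## 2 A Minimax Framework for Approximate Kernel Learning

Let $k(z)=e^{-|z|^2/2}$ and $\kappa(x,x')=k(x-x')$, and let $\mathcal H_\kappa$ be the reproducing kernel Hilbert space. Other bandwidths follow by rescaling. A *problem* is a distribution $P$ of $(x,y)\in\mathbb R^d\times\mathbb R$ together with a nonnegative loss $\ell$ that is convex and 1-Lipschitz in its first argument, with $\mathrm E\,\ell(0,y)<\infty$. For $\lambda>0$, put

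$$R(f)=\mathrm E\,\ell(f(x),y),\qquad F_\lambda(f)=R(f)+\frac\lambda2\|f\|_{\mathcal H_\kappa}^2,$$

and let $f_\lambda$ minimize $F_\lambda$ over $\mathcal H_\kappa$. As in [22], we view each method as a choice of function space $\mathcal H_a$. Its *additional risk* is

$$\delta(\mathcal H_a)=\inf_{f\in\mathcal H_a}R(f)-R(f_\lambda).$$

We impose no penalty on $f\in\mathcal H_a$, so a lower bound on $\delta$ applies to every way of training in $\mathcal H_a$.

**The Nyström Method** Let $\mathcal H^n$ be the span of $\kappa(\widehat x_1,\cdot),\dots,\kappa(\widehat x_m,\cdot)$, where the examples are drawn independently from $P$. Define $\Delta_{\rm nys}=\sup_{P,\ell}\mathrm E\,\delta(\mathcal H^n)$. The following benchmark comes from standard arguments, namely stability [5] and a nearly diagonal kernel matrix as in [6]. It needs no eigengap.

**Proposition 1** *For all $m,d\ge1$, we have $1/(4\lambda m)\le\Delta_{\rm nys}\le8/(\lambda m)$.*

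**Fourier Features** For $U=(u_1,\dots,u_m)$, let $\mathcal H^U$ be the span of the functions $\cos(u_j^\top x)$ and $\sin(u_j^\top x)$, and let $\mathcal T_m=\bigcup_U\mathcal H^U$. The frequencies may be chosen after the problem is revealed, or drawn beforehand from any joint law $\pi$:

$$\Delta_{\rm dep}=\sup_{P,\ell}\ \inf_U\ \delta(\mathcal H^U),\qquad \Delta_{\rm ind}=\inf_\pi\ \sup_{P,\ell}\ \mathrm E_{U\sim\pi}\,\delta(\mathcal H^U).$$

Both quantities are governed by the approximation of a single function. With $Q$ ranging over probability measures on $\mathbb R^d$, define

$$\varepsilon(m,d)=\sup_Q\ \inf_{h\in\mathcal T_m}\int|h-k|\,dQ .$$

Taking $Q$ on a subspace shows that $\varepsilon(m,d)$ is nondecreasing in $d$.

**Proposition 2** *For all $m,d\ge1$,*

$$\frac{\varepsilon(m,d)}{6\lambda}\le\Delta_{\rm dep}\le\Delta_{\rm ind}\le\frac{\varepsilon(m,d)}{\lambda}.$$

## 3 Main Theoretical Result

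**Theorem 1** *There are absolute constants $c,C>0$ such that, for all $m,d\ge1$ and $\lambda>0$, we have $\Delta_{\rm dep}\le\Delta_{\rm ind}\le6\Delta_{\rm dep}$, and the following hold.*

*(a) In every dimension,*

$$\frac{c\,e^{c\min\{d,\ln m\}}}{\lambda m}\le\Delta_{\rm dep}\le\Delta_{\rm ind}\le\frac1\lambda\min\left\{\frac{C^d}{m},\frac1{\sqrt m}\right\}.$$

*(b) For every $\tau>0$ there are $c_\tau,C_\tau>0$ such that $\Delta_{\rm dep}\ge c_\tau m^{-1/2-\tau}/\lambda$ whenever $d\ge C_\tau\ln m$.*

*(c) If $d\ge2m$, then $\Delta_{\rm dep}\ge c/(\lambda\sqrt m)$.*

Fix $\lambda$ and consider the target additional risk $N^{-1/2}$ discussed in [22]. In the worst case, the Nyström method needs $\Theta(\sqrt N)$ samples in every dimension. The best Fourier method needs on the order of $e^{\Theta(d)}\sqrt N$ frequencies when $d\le\frac12\ln N$, and $N^{1-o(1)}$ frequencies when $d/\ln N\to\infty$. Data dependence is therefore unnecessary for the fast rate in fixed dimension, and insufficient for it in high dimension.

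The lower bounds use the absolute loss and noiseless labels. In every hard problem, the first two eigenvalues of the kernel operator differ by at least $1/3$. The problem behind (c) also satisfies the stronger spectral assumptions of [22], as we show in Section 5.

## 4 Analysis

We first prove the two propositions, and then bound $\varepsilon=\varepsilon(m,d)$ from above and below. Throughout, $M=2m$ and $\xi$ is a standard Gaussian vector, so that $k(z)=\mathrm E\,e^{i\xi^\top z}$. Every $h\in\mathcal T_m$ has the form

$$h(z)=\sum_{u\in A}c_ue^{iu^\top z},\qquad |A|\le M,\quad c_u\ne0. \tag{1}$$

### 4.1 Reduction to kernel approximation

*Proof of Proposition 1.* Let $g\in\mathcal H^n$ minimize the empirical version of $F_{\lambda/2}$ on the $m$ sampled examples. By strong convexity, replacing one example moves $g$ by at most $4/(\lambda m)$ in norm, and hence uniformly. Exchanging a training example with a test example gives

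$$\mathrm EF_{\lambda/2}(g)\le F_{\lambda/2}(f_\lambda)+\frac4{\lambda m}.$$

Since $R=2F_{\lambda/2}-F_\lambda$ and $F_\lambda(g)\ge F_\lambda(f_\lambda)$, the upper bound follows.

For the lower bound, take the uniform distribution on $2m$ points $x_i$, the absolute loss, and labels given by $f_0=(2m\lambda)^{-1}\sum_i\kappa(x_i,\cdot)$. Then $-\lambda f_0\in\partial R(f_0)$, so $f_\lambda=f_0$. As the points move apart, the kernel matrix tends to the identity. At least half of the points are not sampled, and in the limit each of them has error $1/(2m\lambda)$. ∎

The next theorem is a minimax principle. It needs a compactness argument because neither frequencies nor coefficients are bounded.

**Theorem 2** *For every $\rho>\varepsilon$ there is a random $h\in\mathcal T_m$ such that $\mathrm E|h(z)-k(z)|\le\rho$ for all $z\in\mathbb R^d$.*

*Proof.* **Bounded frequencies.** Choose an even probability density $\psi$ whose Fourier transform is supported in a closed ball $\Omega$ about the origin, with $\|k*\psi-k\|_\infty<\rho-\varepsilon$. Let $\mathcal T'$ consist of the elements of $\mathcal T_m$ with frequencies in $\Omega$. For $h\in\mathcal T_m$ we have $h*\psi\in\mathcal T'$ and

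$$\int|h*\psi-k|\,dQ\le\int|h-k|\,d(Q*\psi)+\|k*\psi-k\|_\infty .$$

Hence $\inf_{h\in\mathcal T'}\int|h-k|\,dQ<\rho$ for every $Q$.

**Finitely many constraints.** Let $\nu_L$ be the law of $tw$, where $t$ is uniform on $\{\pm1,\dots,\pm M\}$ and $w$ is independent with density proportional to $(1+|w|/L)^{-d-1}$. Let $Q_1,Q_2,\dots$ list all $\nu_L$ with $L\in\mathbb N$ and all point masses at rational points.

The convex hull of the vectors $(\int|h-k|\,dQ_i)_{i\le n}$, $h\in\mathcal T'$, meets $(-\infty,\rho)^n$. Otherwise a separating hyperplane would give a mixture of $Q_1,\dots,Q_n$ on which every $h\in\mathcal T'$ has error at least $\rho$. So there is a random $h_n\in\mathcal T'$ with $\mathrm E\int|h_n-k|\,dQ_i\le\rho$ for all $i\le n$.

**Compactness.** For $h\in\mathcal T_m$ and any $z,w$, the matrix $[h(z+(a-b)w)]_{0\le a,b\le M}$ has rank at most $M$ by (1). It is singular, so it is not strictly diagonally dominant. Therefore

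$$|h(z)|\le\sum_{0<|t|\le M}|h(z+tw)|.$$

Average this inequality over $w$. The density of $z+tw$ is at most $(1+|z|/L)^{d+1}$ times that of $tw$, so

$$S_L(h):=\sup_z\frac{|h(z)|}{(1+|z|/L)^{d+1}}\le2M\int|h|\,d\nu_L .$$

Thus, for each $L$, we have $\mathrm ES_L(h_n)\le2M(\rho+1)$ for all large $n$.

Every $h\in\mathcal T'$ equals its convolution with a fixed Schwartz function whose transform is 1 on $\Omega$. A bound on $S_1(h)$ therefore bounds $h$ and $\nabla h$ on compact sets. By the Arzelà–Ascoli and Prokhorov theorems, a subsequence of $(h_n)$ converges in law, in the topology of locally uniform convergence, to a random $h$ in the closure of $\mathcal T'$.

Lower semicontinuity gives $\mathrm E|h(z)-k(z)|\le\rho$ at rational $z$, and Fatou's lemma extends this to all $z$. It also gives $\mathrm ES_L(h)\le2M(\rho+1)$ for every $L$. Since $S_L(h)\uparrow\|h\|_\infty$, the limit $h$ is almost surely bounded.

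**The limit lies in $\mathcal T_m$.** Let $g$ be a bounded, locally uniform limit of functions $g_n\in\mathcal T'$. Along a subsequence, their frequencies $u_j^{(n)}$ converge to limits $u_j$. Write $T_v$ for translation by $v$. For any $v_1,\dots,v_m$, the operator

$$\prod_{j=1}^m\left(T_{v_j}+T_{-v_j}-2\cos(v_j^\top u_j^{(n)})\right)$$

annihilates $g_n$. In the limit, the distribution $\widehat g(\omega)$ is annihilated by $\prod_j(\cos v_j^\top\omega-\cos v_j^\top u_j)$. If $\omega\notin\{\pm u_1,\dots,\pm u_m\}$, some choice of the $v_j$ makes this product nonzero at $\omega$. So $\widehat g$ is supported on $\{\pm u_j\}$, and $g$ is an exponential sum with polynomial coefficients. Boundedness forces the coefficients to be constant, and $g$ is real, so $g\in\mathcal T_m$. ∎

*Proof of Proposition 2.* The middle inequality is immediate.

For the first inequality, associate with each $Q$ the following problem $P_Q$:

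$$x\sim\tfrac23\,\delta_0+\tfrac13\,Q,\qquad y=f_0(x):=\frac{k(x)}{2\lambda},\qquad \ell(a,y)=|a-y|, \tag{2}$$

where $\delta_0$ is the point mass at the origin. For $f\in\mathcal H_\kappa$,

$$\frac\lambda2\|f\|_{\mathcal H_\kappa}^2\ge\frac\lambda2\|f_0\|_{\mathcal H_\kappa}^2+\frac12(f-f_0)(0),\qquad R(f)\ge\frac12|(f-f_0)(0)|. \tag{3}$$

Adding these shows that $f_\lambda=f_0$, which has zero risk. Hence $\delta(\mathcal H^U)\ge(6\lambda)^{-1}\inf_{h\in\mathcal T_m}\int|h-k|\,dQ$ for every $U$. Note also that the operator $L_P=\mathrm E[\kappa(x,\cdot)\otimes\kappa(x,\cdot)]$ has trace 1 and top eigenvalue at least $2/3$, which gives the gap claimed in Section 3.

For the last inequality, consider any problem. The risk is a convex 1-Lipschitz functional on $L^1(P)$, so its subgradients lie in the unit ball of $L^\infty(P)$. The optimality condition therefore reads

$$f_\lambda=\lambda^{-1}\mathrm E[\alpha(x,y)\,k(\cdot-x)],\qquad|\alpha|\le1.$$

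Draw $h$ from Theorem 2 and let $U$ list its frequencies. This can be done measurably, because $\mathcal T_m$ is a continuous image of a σ-compact parameter space. The space $\mathcal H^U$ is translation invariant, so it contains $f=\lambda^{-1}\mathrm E_{x,y}[\alpha(x,y)h(\cdot-x)]$. With $x'$ an independent copy of $x$,

$$\mathrm E_hR(f)-R(f_\lambda)\le\lambda^{-1}\mathrm E_{x,x'}\mathrm E_h|(h-k)(x'-x)|\le\rho/\lambda .$$

Let $\rho\downarrow\varepsilon$. ∎

### 4.2 Data independent features with error $C^d/m$

We use a random arithmetic progression on the torus with triangular weights. Such integration rules go back to Haselgrove [10], and averaging the absolute error over the generator is familiar from randomized lattice rules [8, 13]. The additional ingredient is a piecewise affine map from the torus to the frequencies, which makes the bound uniform over all of $\mathbb R^d$.

**Theorem 3** *There is an absolute constant $C_0$ with the following property. For all $m,d$, there is a random sum $h(z)=\sum_lw_l\cos(u_l^\top z)$, with at most $m$ terms and $w_l\ge0$, such that $\mathrm E|h(z)-k(z)|\le2C_0^d/m$ for all $z\in\mathbb R^d$.*

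*Proof.* Let $p$ be the standard normal density. Fix a smooth $\chi\ge0$ supported in $[-1,1]$ with $\sum_{j\in\mathbb Z}\chi(u-j)=1$, and put $p_j(u)=p(u)\chi(u-j)$. Then

$$|\widehat p_j(\omega)|=\left|\int p_j(u)e^{iu\omega}du\right|\le\frac{a_j}{1+\omega^2},\qquad a_j=\|p_j\|_1+\|p_j''\|_1,$$

and $a_j$ decays faster than any exponential in $|j|$.

Partition $[0,1)$, up to a null set, into intervals $I_j$ of length $q_j=2^{-|j|}/3$. On $I_j$, let $T$ be the increasing affine map onto $[j-1,j+1)$, and let $W(t)=2p_j(T(t))/q_j$.

For $z\in\mathbb R$, the function $G_z(t)=W(t)e^{izT(t)}$ has integral $e^{-z^2/2}$. The interval $I_j$ contributes to its $r$-th Fourier coefficient a term of modulus $|\widehat p_j(z-\pi rq_j)|$. The sum of a nonnegative unimodal function over a grid is at most its maximum plus its integral divided by the spacing. Hence, for every $z$,

$$\sum_{r\in\mathbb Z}|\widehat G_z(r)|\le\sum_ja_j(1+1/q_j)=:C_0<\infty .$$

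For $z\in\mathbb R^d$, put $G_z(t)=\prod_iG_{z_i}(t_i)$. Then $\widehat G_z(0)=k(z)$ and $\sum_{r\in\mathbb Z^d}|\widehat G_z(r)|\le C_0^d$.

Let $n=\lceil m/2\rceil$, and draw $s,g$ independently and uniformly from $[0,1)^d$. For $|l|<n$, set

$$t_l=s+lg\bmod1,\qquad u_l=(T(t_{l,i}))_{i\le d},\qquad w_l=\frac{n-|l|}{n^2}\prod_iW(t_{l,i}).$$

Each $t_l$ is uniform, so almost surely

$$h(z)=\mathrm{Re}\sum_r\widehat G_z(r)\,e^{2\pi ir^\top s}\,\Phi(r^\top g),\qquad\Phi(\theta)=\frac1{n^2}\Big|\sum_{a=1}^ne^{2\pi ia\theta}\Big|^2 .$$

The term $r=0$ equals $k(z)$. For $r\ne0$, the variable $\Phi(r^\top g)$ is nonnegative with mean $1/n$. Thus $\mathrm E|h(z)-k(z)|\le C_0^d/n$. ∎

### 4.3 The exponential factor is necessary

Let $\mathcal Mg=\lim_{L\to\infty}(2L)^{-d}\int_{[-L,L]^d}g$ denote the mean of an almost periodic function. The following lemma turns accuracy far from the origin into control of the coefficients.

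**Lemma 1** *Let $\rho>\varepsilon$. For every $Q$ there is $h\in\mathcal T_m$ with*

$$\mathcal M|h|+\int|h-k|\,dQ\le2\rho,\qquad\|h\|_\infty\le\sum_{u\in A}|c_u|\le2M\rho .$$

*Moreover $2M\rho\ge1$, and hence $\varepsilon\ge1/(4m)$.*

*Proof.* Take $h$ from Theorem 2. Since $k$ is integrable, Fatou's lemma gives $\mathrm E\,\mathcal M|h|\le\rho$, so some realization satisfies the first inequality. The second follows from $|c_u|=|\mathcal M(he^{-iu^\top z})|\le\mathcal M|h|$. For $Q=\delta_0$ we obtain $1\le|h(0)-1|+M\cdot\mathcal M|h|\le2M\rho$. ∎

A small value of $\mathcal M|h|$ requires many relations $u_1+u_2=u_3+u_4$ among the frequencies. Accuracy near the origin requires the frequencies to be spread over a sphere. These demands conflict because, as in Behrend's construction [3], a high-dimensional sphere supports few additive relations.

**Theorem 4** *There is an absolute constant $d_0$ such that $\varepsilon(m,d)\ge e^{d/1200}/(32m)$ whenever $d_0\le d\le\frac16\ln(2m)$.*

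*Proof.* Apply Lemma 1 with $Q=\mathcal N(0,1600I)$. Put

$$\theta=e^{-d/300},\qquad\Sigma=\{u:0.9\sqrt d\le|u|\le1.1\sqrt d\},\qquad D(v)=\{u:|u^\top v|>d/5\}.$$

Start with $B=A\cap\Sigma$. While some $v\in B$ has $|B\cap D(v)|>\theta M$, record $v$ and delete $D(v)$ from $B$. At most $1/\theta$ vectors $v_i$ are recorded. The final set is $B=A\cap G$, where $G=\Sigma\setminus\bigcup_iD(v_i)$.

**The coefficients on $B$ are small.** If $u_1,u_2,u_3\in B$ have all three inner products at most $d/5$ in absolute value, then

$$|u_1+u_2-u_3|^2\ge2.43d-1.2d>1.21d,$$

so $u_1+u_2-u_3\notin B$. By the stopping rule, the equation $u_1+u_2=u_3+u_4$ therefore has at most $3\theta M^3$ solutions in $B$. Hence $b(z)=\sum_{u\in B}(c_u/|c_u|)e^{iu^\top z}$ satisfies $\mathcal M|b|^4\le3\theta M^3$. By Hölder's inequality,

$$\sum_{u\in B}|c_u|=\mathcal M(h\bar b)\le(\mathcal M|h|)^{3/4}\|h\|_\infty^{1/4}(\mathcal M|b|^4)^{1/4}\le2\rho M(3\theta)^{1/4}. \tag{4}$$

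**A test function concentrated on $G$.** Define

$$S=\{u:0.95\sqrt d\le|u|\le1.05\sqrt d,\ |u^\top v_i|\le d/10\text{ for all }i\},\qquad\phi(u)=\Pr(u+\xi/40\in S).$$

Every $u\notin G$ is at distance at least $\sqrt d/20$ from $S$. For such $u$,

$$\phi(u)\le\Pr(|\xi|\ge2\sqrt d)\le e^{-d/2}. \tag{5}$$

With $\sigma^2=1+1/1600$, Gaussian tails and a union bound give

$$\mathrm E\phi(\xi)=\Pr(\sigma\xi\in S)\ge\Pr\big(0.95\sqrt d\le\sigma|\xi|\le1.05\sqrt d\big)-2\theta^{-1}e^{-d/243}.$$

The right side tends to 1 as $d\to\infty$. Choose $d_0$ so that it is at least $1/2$ for all $d\ge d_0$.

By Fourier inversion, $\phi(u)=\int e^{iu^\top z}\psi(z)\,dz$, where $|\psi(z)|\le(2\pi)^{-d}\,\mathrm{vol}(S)\,e^{-|z|^2/3200}$. The set $S$ lies in the ball of radius $2\sqrt d$, so $\mathrm{vol}(S)\le(8\pi e)^{d/2}$. Thus $|\psi|$ is at most $(6400e)^{d/2}\le e^{5d}$ times the density of $Q$, and

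$$\Big|\sum_{u\in A}c_u\phi(u)-\mathrm E\phi(\xi)\Big|=\Big|\int(h-k)\psi\Big|\le2\rho e^{5d}. \tag{6}$$

Combining (4), (5) and (6), and using $e^{5d}\le Me^{-d}$, we obtain

$$\tfrac12\le2\rho\left(M(3\theta)^{1/4}+Me^{-d/2}+e^{5d}\right)\le8\rho Me^{-d/1200}.$$

Let $\rho\downarrow\varepsilon$. ∎

### 4.4 Beyond logarithmic dimension

Under a Gaussian measure, each Hermite component of $h$ corresponds to a matrix of rank at most $M$, while the even components of $k$ have large rank. This is the catalecticant argument for powers of a quadratic form [19], and it gives an $L^2$ bound. Lemma 1 and hypercontractivity let us pass to $L^1$.

**Theorem 5** *If $j$ is an integer with $1\le j\le\ln(4m)$ and $d\ge j\lceil(4m)^{1/j}\rceil$, then*

$$\varepsilon(m,d)\ge\frac1{6\sqrt m}\left(\frac{j}{28\ln(4m)}\right)^j .$$

*Proof.* Put $b=\lceil(2M)^{1/j}\rceil$ and $s=1/b$. By monotonicity we may assume $d=jb$. Apply Lemma 1 with $Q=\mathcal N(0,sI)$, and let $g=h-k$. With norms taken under $Q$, we have $\|g\|_1\le2\rho$ and $\|g\|_\infty\le2M\rho+1\le4M\rho$. For $\eta=j/\ln(2M)\le1$, interpolation gives

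$$\|g\|_{1+\eta}\le2\rho(2M)^\eta=2\rho e^j .$$

Let $g_n$ be the Hermite component of $g$ of degree $n$. Nelson's hypercontractive inequality [16] states that $\sum_n(p-1)^n\|g_n\|_2^2\le\|g\|_p^2$ for $1<p\le2$. Hence

$$\eta^j\|g_{2j}\|_2\le2\rho e^j. \tag{7}$$

Gaussian integration by parts gives

$$\|g_{2j}\|_2=\frac{s^j}{\sqrt{(2j)!}}\,\|\mathrm E_Q\nabla^{2j}g\|_F .$$

View tensors of order $2j$ as $d^j\times d^j$ matrices. Each exponential in (1) contributes a multiple of $u^{\otimes j}(u^{\otimes j})^\top$, so $\mathrm E_Q\nabla^{2j}h$ has rank at most $M$. On the other hand,

$$\mathrm E_Q\nabla^{2j}k=(-1)^j\,\mathrm E\big[\xi^{\otimes2j}e^{-s|\xi|^2/2}\big]=(-1)^j(1+s)^{-d/2-j}\,\Gamma,\qquad\Gamma=\mathrm E\big[\xi^{\otimes j}(\xi^{\otimes j})^\top\big].$$

For a symmetric tensor $X$ of order $j$, the top Hermite component of the polynomial $\langle X,\xi^{\otimes j}\rangle$ has squared norm $j!\|X\|_F^2$. So $\langle X,\Gamma X\rangle\ge j!\|X\|_F^2$ on a space of dimension $\binom{d+j-1}{j}\ge b^j\ge2M$. By the Eckart–Young theorem, $\Gamma$ is at Frobenius distance at least $j!\sqrt{b^j/2}$ from every matrix of rank at most $M$.

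We have $j!/\sqrt{(2j)!}\ge2^{-j}$, $(1+s)^{d/2+j}\le(2\sqrt e)^j$ and $b^j\le2^{j+1}M$. Therefore

$$\|g_{2j}\|_2\ge\frac{(4\sqrt e)^{-j}\,b^{-j/2}}{\sqrt2}\ge\frac{10^{-j}}{2\sqrt M}.$$

With (7), this gives $\rho\ge(\eta/(10e))^j/(4\sqrt M)$. Let $\rho\downarrow\varepsilon$. ∎

*Proof of Theorem 1.* Proposition 2 gives the factor 6 and reduces the remaining claims to bounds on $\varepsilon$.

For the upper bound in (a), Theorem 3 gives $\varepsilon\le(2C_0)^d/m$. The average of $m$ independent copies of $\cos(\xi^\top z)$ has mean $k(z)$ and variance at most $1/m$, which gives $\varepsilon\le m^{-1/2}$.

For the lower bound in (a), let $d'=\min\{d,\lfloor\frac16\ln(2m)\rfloor\}$. If $d'\ge d_0$, apply Theorem 4 in dimension $d'$. Otherwise $\min\{d,\ln m\}$ is bounded, and $\varepsilon\ge1/(4m)$ suffices.

For (b), choose $a\in(0,1)$ with $a\ln(28/a)\le\tau$, and let $j=\lceil a\ln(4m)\rceil$. For large $m$, Theorem 5 applies once $d\ge j\lceil e^{1/a}\rceil$, and yields

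$$\varepsilon\ge\frac{a}{168\sqrt m}\,(4m)^{-\tau}.$$

The finitely many remaining values of $m$ are covered by $\varepsilon\ge1/(4m)$.

Part (c) follows from Theorem 6(a) below, by embedding $\mathbb R^{2m}$ in $\mathbb R^d$. ∎

## 5 An Example with a Large Eigengap

We now separate the two methods on an explicit problem. Let $d=2m$ and $Q=\mathcal N(0,I/d)$, and consider the problem $P_Q$ in (2), for which $R(f_\lambda)=0$.

**Theorem 6** *The following hold for this problem.*

*(a) Every measurable $f$ that depends on $x$ through at most $m$ linear forms has $R(f)\ge c/(\lambda\sqrt m)$, where $c>0$ is an absolute constant. This includes every $f\in\mathcal T_m$.*

*(b) Let $m\ge10$. Draw $N\ge m^2$ examples, and select $m$ of them uniformly for the Nyström method. With probability at least $0.99$, the minimizer of the empirical version of $F_\lambda$ over the Nyström space has zero risk, and the two largest eigenvalues of the kernel matrix satisfy $\lambda_1\ge N/2$ and $\lambda_2\le6N/m$.*

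*Proof.* (a) The function $f$ depends only on the projection $x_E$ of $x$ onto some $m$-dimensional subspace $E$. Under $Q$, we have $k(x)=k(x_E)k(x_{E^\perp})$, and the two factors are independent copies of $Z=\exp(-\chi_m^2/(4m))$. Let $Z'$ be an independent copy of $Z$. Conditioning on $x_E$ gives

$$\int|2\lambda f-k|\,dQ\ge\mathrm EZ\cdot\inf_a\mathrm E|Z-a|\ge\tfrac12e^{-1/4}\,\mathrm E|Z-Z'|.$$

By the central limit theorem, $\sqrt m(Z-Z')$ converges in law to a nondegenerate Gaussian. Since $\mathrm E|Z-Z'|>0$ for each $m$, it follows that $\inf_m\sqrt m\,\mathrm E|Z-Z'|>0$. Finally, $R(f)$ is at least $1/(6\lambda)$ times the integral above.

(b) By Hoeffding's inequality, at least half of the examples lie at the origin, except with probability $e^{-N/18}$. In that case $\lambda_1\ge N/2$, and (3) holds for the empirical risk, so $f_0$ is the unique minimizer of the empirical objective. Except with probability $3^{-m}$, one of the selected examples is the origin, and then $f_0$ lies in the Nyström space.

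To bound $\lambda_2$, let $f\in\mathcal H_\kappa$ have unit norm and satisfy $f(0)=0$. Since $2-2k(z)\le|z|^2$, the function $f$ is 1-Lipschitz, and the Gaussian Poincaré inequality gives $\mathrm{Var}_Qf\le1/d$. Let $\mu=\mathrm E_Q\kappa(x,\cdot)$. As $f$ is orthogonal to the unit vector $\kappa(0,\cdot)$,

$$(\mathrm E_Qf)^2\le\|\mu\|_{\mathcal H_\kappa}^2-\mu(0)^2=\Big(1+\frac2d\Big)^{-d/2}-\Big(1+\frac2d+\frac1{d^2}\Big)^{-d/2}\le\frac1{2d}.$$

Thus $\langle f,L_Pf\rangle=\frac13\mathrm E_Qf^2\le1/(4m)$ on a subspace of codimension one. The second eigenvalue of $L_P$ is therefore at most $1/(4m)$.

The empirical operator $L_N$ has eigenvalues $\lambda_i/N$ and satisfies $\mathrm E\|L_N-L_P\|_{HS}\le N^{-1/2}$. Changing one example changes this norm by at most $2/N$. By McDiarmid's inequality, the norm is at most $5N^{-1/2}\le5/m$, except with probability $e^{-8}$. Weyl's inequality then gives $\lambda_2/N\le6/m$. The three failure probabilities sum to less than $0.01$. ∎

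**Remark** For $N=m^2$ and large $m$, the spectral assumptions of Theorem 1 in [22] hold with $r=1$. For $\lambda=1$, the labels also meet its normalization $\ell(0,y)\le1$. With $\sqrt N$ samples the Nyström method is then exact with high probability, while $\sqrt N$ frequencies leave risk $\Omega(N^{-1/4})$ under any rejection rule, even one that knows the true eigenfunctions.

## 6 Conclusion and Discussion

For the Gaussian kernel and convex Lipschitz losses, the worst-case gap between the Nyström method and the best Fourier features is governed by the dimension. It is a constant factor in fixed dimension, grows exponentially with $d$ until $d$ is of order $\ln m$, and is $m^{1/2-o(1)}$ when $d/\ln m\to\infty$. Adapting the frequencies to the data may help on particular distributions, but it improves the worst case by at most a factor of 6.

Several questions remain open. The constants in the exponents of Theorem 1(a) are far apart, and we have not determined the exponent of $m$ when $d$ is a fixed multiple of $\ln m$. We verified the condition $\lambda_2=O(N/m)$ only for the example in dimension $2m$. Finally, our lower bounds use the absolute loss, and we do not know whether they hold for the hinge loss.
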